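\documentclass{article}
\usepackage{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}
\hypersetup{hidelinks}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Prob}{\mathbf{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\eps}{\epsilon}
\newcommand{\dd}{\,\mathrm{d}}
\title{Variance Reduction for Adaptive Experiments:\\ When the Average-Propensity Bound Can Be Attained}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
In an adaptive experiment the history acts as an instrumental variable, so weighting by the known propensity scores inflates variance. The relevant efficiency bound for the average treatment effect (ATE) is Hahn's bound at the time-averaged propensity score. We study when it can be attained. We assume i.i.d.\ units with Euclidean covariates and square-integrable outcomes, known propensity score functions with values in a fixed interval $[\eps,1-\eps]$, and convergence of their time average to a nonrandom limit. If the design does not depend on the sample size, or if the analyst can rerun it at a smaller sample size, we construct an estimator that is exactly unbiased and asymptotically efficient at every such distribution. No smoothness, rate or complexity condition is needed. For other designs, any known rate of convergence of the average, however slow, still gives efficiency. We also prove three converses. First, convergence of the average is necessary for a regular estimator to reach the bound, provided that its expectation converges, the scores lie in a totally bounded class and the outcomes are not determined by the covariates. Second, no estimator that sees only the data and the propensity score functions is efficient for all convergent designs. Third, if $\eps$ may tend to zero, however slowly, there is a fully known convergent design, with average score in $[1/4,1/2]$, for which no estimator is efficient at every distribution.
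\end{abstract}

\section{Introduction}
\noindent Two principles govern the precision of propensity score methods. The first is that instrumental variables, which affect the treatment but not the potential outcomes, should be averaged out of the propensity score. Hahn (2004)\cite{Hahn2004} proved this for the efficiency bound, and Zhou and Jia (2021)\cite{ZJ} extended it to estimators that use the true scores. The second is that a known propensity score removes the need for regularity conditions: augmented inverse probability weighting (AIPW) is then efficient with any consistent estimate of the outcome regressions, see Rothe (2016)\cite{Rothe}. Zhou and Jia treat both principles, and they end by asking how efficiently the ATE can be estimated when the usual regularity conditions fail.

The two principles conflict in adaptive experiments. There, unit $t$ is treated with probability $p_t(X_t)$, and the function $p_t$ is chosen from the earlier data. Time and history are independent of the new unit and only move its propensity score, so they are instruments in the sense of \cite{ZJ}. The first principle says to weight by the average $\bar p_n=n^{-1}\sum_t p_t$. Indeed, Li and Simchi-Levi (2026)\cite{LSL} show that the variance of a locally unbiased estimator is at least Hahn's (1998)\cite{Hahn1998} bound evaluated at $\E\bar p_n$; see also Armstrong (2022)\cite{Armstrong}. But $\bar p_n$ is not the probability with which any unit was treated, and it depends on the outcomes that it is supposed to weight. The protection given by the second principle is lost.

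To our knowledge, earlier work gives up one principle or the other. AIPW with the scores $p_t$ needs little regularity, and it is efficient when $p_t$ itself converges (Cook et al., 2023)\cite{Cook}. It is inefficient when the scores keep changing, as they do between the batches of a two-stage experiment. Hahn et al.\ (2011)\cite{HHK} reach the pooled bound with discrete covariates. Li and Owen (2023)\cite{LO} reach it with general covariates and finitely many batches. They require the experiment to be run separately in several folds, the scores to converge at rate $n^{-1/4}$, and the nuisance estimates to converge faster than $n^{-1/4}$. Related estimators were studied by Kallus et al.\ (2021)\cite{KSU} for fixed logging policies, by Kato (2021)\cite{Kato} under convergence of the average score, and by Shen et al.\ (2026)\cite{Shen} under a target-specific stability condition. These too leave a second-order remainder that has to be controlled.

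We show that both principles can be kept. Suppose that the scores lie in $[\eps,1-\eps]$, the outcomes have finite variance, and $\bar p_n$ converges to a nonrandom limit. Our estimator forecasts $\bar p_n$ from a vanishing initial fraction of the data and weights by the forecast. It then corrects the weights during the experiment, separately at each covariate value, so that a wrong forecast causes no bias at all. A consistent forecast is available if the design does not depend on $n$, or if its algorithm can be rerun. In both cases the estimator is unbiased and efficient, with no condition on smoothness, on rates or on the complexity of the scores. A variant is efficient whenever some rate of convergence of $\bar p_n$ is known.

We then show that none of the three requirements on the design can be dropped in general. These are convergence, the fixed $\eps$, and some knowledge beyond the recorded scores. The last is perhaps the least expected. The algorithm that produced the scores contributes nothing to the likelihood, and yet knowing it makes possible something that knowing the scores does not.

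Our asymptotic statements hold at each fixed distribution and under its local alternatives. They are not uniform over all distributions. Unlike \cite{LO}, we consider only the ATE, and we do not let an assignment depend on the covariates of later units.

Section 2 sets up the problem, and Section 3 states the main results. Section 4 constructs the estimator and gives a finite-sample bound. Section 5 shows the size of the gain in a simple case, and Section 6 is a discussion. The longer proofs are in the Appendix.

\section{Preliminaries}

\subsection{Adaptive Experiments}
\noindent The units $(X_t,Y_t^T,Y_t^C)$, $t\ge1$, are i.i.d.\ with law $P$, and $X_t\in\mathbb{R}^K$ has law $\mu$. The target is $\beta=\E Y^T-\E Y^C$. In an experiment with horizon $n$ we observe the triples $(X_t,D_t,Y_t)$, $t\le n$, where
\[
D_t=\ind\{\xi_t\le p_t(X_t)\},\qquad Y_t=D_tY_t^T+(1-D_t)Y_t^C .
\]
Here $p_t(x)$ is a measurable function of $x$, the first $t-1$ triples and a random seed, and the $\xi_t$ are i.i.d.\ uniform on $[0,1]$. The analyst may also randomize. The units, the $\xi_t$, the seed and the analyst's randomization are independent. We write $\F_t$ for the $\sigma$-field generated by the seed, the analyst's randomization and the first $t$ triples.

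A \emph{design} specifies the law of the seed and the rules defining $p_1,\dots,p_n$ for every $n$. It is \emph{horizon-free} if they do not depend on $n$. A design with two batches of size $n/2$ is typically not horizon-free. The \emph{log} of the experiment consists of the triples and the realized functions $p_1(\cdot),\dots,p_n(\cdot)$. The analyst always knows the log.

\subsection{Notation}
\begin{itemize}
\item $\beta_T(x)=\E[Y^T\mid X=x]$, $\beta_C(x)=\E[Y^C\mid X=x]$ and $\beta(x)=\beta_T(x)-\beta_C(x)$;
\item $\sigma_T^2(x)$ and $\sigma_C^2(x)$ are the conditional variances, and $\sigma^2=\sigma_T^2+\sigma_C^2$;
\item $\bar p_n(x)=n^{-1}\sum_{t\le n}p_t(x)$, and $\|\cdot\|_r$ is the norm of $L^r(\mu)$;
\item for a function $q$ with values in $(0,1)$,
\begin{align*}
V(q)&=\int\Big(\frac{\sigma_T^2(x)}{q(x)}+\frac{\sigma_C^2(x)}{1-q(x)}+(\beta(x)-\beta)^2\Big)\dd\mu(x),\\
\psi_t(q)&=\beta(X_t)-\beta+\frac{D_t(Y_t-\beta_T(X_t))}{q(X_t)}-\frac{(1-D_t)(Y_t-\beta_C(X_t))}{1-q(X_t)}.
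\end{align*}
\end{itemize}
Thus $V(q)$ is Hahn's bound for an i.i.d.\ study with propensity score $q$.

\subsection{Assumptions}
\begin{assumption}\label{a:mom}
Moments: $\E(Y^T)^2+\E(Y^C)^2<\infty$, and $V(1/2)>0$.
\end{assumption}
\begin{assumption}\label{a:floor}
Overlap: for a known $\eps\in(0,1/2)$, we have $\eps\le p_t(x)\le1-\eps$ for all $n$, $t$, $x$ and all histories.
\end{assumption}
\begin{assumption}\label{a:stab}
Stability: $\|\bar p_n-p_\infty\|_1\to0$ in probability for a nonrandom function $p_\infty$.
\end{assumption}
\noindent The condition $V(1/2)>0$ only excludes the case in which the bound is zero. The limit $p_\infty$ is unknown and may depend on $P$. Under Assumption \ref{a:floor} we take it to have values in $[\eps,1-\eps]$. The individual $p_t$ need not converge. Assumption \ref{a:stab} is an analogue of the stability condition of Lai and Wei (1982)\cite{LW}.

\subsection{Efficiency}
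\noindent A \emph{score} is a triple $g=(g_0(x),g_T(x,y),g_C(x,y))$ of square-integrable functions with
\[
\E g_0(X)=0,\qquad \E[g_T(X,Y^T)\mid X]=\E[g_C(X,Y^C)\mid X]=0 .
\]
For bounded $g$ and large $n$, define $P_{n,g}$ by multiplying the law of $X$ by $1+g_0/\sqrt n$, and the conditional laws of $Y^T$ and $Y^C$ by $1+g_T/\sqrt n$ and $1+g_C/\sqrt n$. The coupling of $Y^T$ and $Y^C$ given $X$ does not affect the log.

We say that an estimator $\hat\beta$ \emph{attains $V$ at $P$} if, for every bounded score $g$, the law of $\sqrt n(\hat\beta-\beta(P_{n,g}))$ under $P_{n,g}$ converges to $\mathcal N(0,V)$. In other words, it is regular with limit $\mathcal N(0,V)$. It is \emph{efficient} if it attains $V(p_\infty)$. Under Assumptions \ref{a:mom}--\ref{a:stab} the experiment is locally asymptotically normal, as the proof of the next lemma shows, and the convolution theorem \cite[Section 3.11]{VW} implies that no regular estimator does better.

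\begin{lemma}\label{l:eff}
Let Assumption \ref{a:mom} hold, and let $p_\infty$ be a nonrandom function bounded away from $0$ and $1$. The $p_t$ may take any values in $[0,1]$. Put $\Delta_n^*=n^{-1/2}\sum_{t\le n}\psi_t(p_\infty)$, and consider the expansion
\begin{equation}\label{e:lin}
\sqrt n(\hat\beta-\beta)=\Delta_n^*+o_P(1).
\end{equation}
\begin{enumerate}
\item[(i)] If Assumption \ref{a:stab} and \eqref{e:lin} hold, then $\hat\beta$ attains $V(p_\infty)$ at $P$.
\item[(ii)] If $\|\E\bar p_n-p_\infty\|_1\to0$ and $\hat\beta$ attains $V(p_\infty)$ at $P$, then \eqref{e:lin} holds. Moreover, $\int\phi\,\sigma^2(\bar p_n-p_\infty)\dd\mu\to0$ in probability for every bounded $\phi$.
\end{enumerate}
\end{lemma}
\noindent (The proof is in the Appendix.) Part (i) is standard. Part (ii) does not assume local asymptotic normality, because the observed information may be random in the limit.

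\section{Main Results}

\subsection{Previous Results}
\noindent Let $f_T$ and $f_C$ be working estimates of $\beta_T$ and $\beta_C$. The estimators that we compare are averages of the terms
\begin{equation}\label{e:gamma}
\begin{split}
\Gamma_t={}&f_T(X_t)-f_C(X_t)+D_t\,w_t^T(X_t)\,(Y_t-f_T(X_t))\\
&-(1-D_t)\,w_t^C(X_t)\,(Y_t-f_C(X_t)),
\end{split}
\end{equation}
and they differ in the weights.

The AIPW estimator of Robins et al.\ (1994)\cite{RRZ} takes $w_t^T=1/p_t$ and $w_t^C=1/(1-p_t)$. It is unbiased. Even with the true regressions, $n$ times its variance equals $n^{-1}\sum_t\E V(p_t)$, which is at least $\E V(\bar p_n)$ by convexity. This is the variance inflation of \cite[Theorem 5]{ZJ}, with the history as the instrument.

A pooled estimator takes $w_t^T=1/q$ and $w_t^C=1/(1-q)$, where $q$ approximates $\bar p_n$. Even if $q$, $f_T$ and $f_C$ are fixed in advance, the treated arm contributes the drift
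\begin{equation}\label{e:drift}
\int\Big(\frac{\bar p_n}{q}-1\Big)(\beta_T-f_T)\dd\mu .
\end{equation}
Rate conditions are imposed to make this product $o_P(n^{-1/2})$. The choice $q=\bar p_n$ makes \eqref{e:drift} vanish, but then the weight of unit $t$ depends on $Y_t$ through the later scores.

\subsection{Variance Reduction Effect}
\noindent Our first result removes the variance inflation without any condition on the outcome regressions.

\begin{theorem}\label{t:main}
Let Assumptions \ref{a:mom}--\ref{a:stab} hold, together with one of the following conditions.
\begin{enumerate}
\item[(a)] The design is horizon-free.
\item[(b)] The design is known, in the sense that the analyst can run its rules for smaller horizons.
\item[(c)] A positive sequence $\delta_n\to0$ is known such that $\|\bar p_n-p_\infty\|_1=O_P(\delta_n)$.
\end{enumerate}
Let $\hat\beta_{fc}$ and $\hat V$ be the estimator and variance estimator defined for that case in Section 4. They do not depend on $P$ or $p_\infty$. Then $\hat\beta_{fc}$ attains $V(p_\infty)$ at $P$, and $\hat V\to V(p_\infty)$ in probability. In cases (a) and (b) we also have
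\[
\E\hat\beta_{fc}=\beta\quad\text{for every }n\ge2,\qquad n\,\mathbf{var}(\hat\beta_{fc})\to V(p_\infty).
\]
\end{theorem}
\noindent (The proof is in the Appendix.) In particular, the Wald interval based on $\hat\beta_{fc}$ and $\hat V$ has the correct asymptotic coverage. In case (a) the estimator uses only the log and $\eps$, and in case (c) it also uses $\delta_n$. Case (b) covers a two-batch experiment whose second score is learned from the first batch by an arbitrary consistent method, clipped to $[\eps,1-\eps]$. The experiment itself does not have to be modified.

\begin{remark}
Case (a) contains the observational model of \cite{ZJ}, under our moment and overlap assumptions. Suppose that the covariates are $(I,X)$, that $I$ is independent of $(X,Y^T,Y^C)$, and that the propensity score $p(I,X)$ is known. Take $(I_1,I_2,\dots)$ as the seed and put $p_t(x)=p(I_t,x)$. Then $\E\|\bar p_n-p_\infty\|_2^2\le1/n$ with $p_\infty(x)=\Prob(D=1\mid X=x)$. So an unbiased estimator attains the bound from which the instrument has been removed, whatever the unknown law of $I$ may be.
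\end{remark}

\subsection{Limits to Variance Reduction}
\noindent We now examine the hypotheses of Theorem \ref{t:main} in turn. The lower bound of \cite{LSL} involves only the expected average $\E\bar p_n$. To reach it, the realized average has to concentrate.

\begin{theorem}\label{t:nec}
Let Assumptions \ref{a:mom} and \ref{a:floor} hold. Suppose that $\sigma^2>0$ $\mu$-almost everywhere and that $\|\E\bar p_n-p_\infty\|_1\to0$. If some estimator attains $V(p_\infty)$ at $P$, then
\[
\int\phi\,(\bar p_n-p_\infty)\dd\mu\to0\quad\text{in probability, for every }\phi\in L^1(\mu).
\]
If, in addition, all the functions $p_t$ lie in one totally bounded subset of $L^2(\mu)$, then $V(p_\infty)$ can be attained at $P$ if and only if Assumption \ref{a:stab} holds. In that event the estimator of Theorem \ref{t:main}(b) attains it.
\end{theorem}
\begin{proof}
The functions $\phi\sigma^2$ with $\phi$ bounded are dense in $L^1(\mu)$, and $|\bar p_n-p_\infty|\le1$. So the first claim follows from Lemma \ref{l:eff}(ii).

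The convex hull of a totally bounded set is totally bounded. Hence $u_n=\bar p_n-p_\infty$ stays in a set that has a finite $\eta$-net $\phi_1,\dots,\phi_k$ in $L^2(\mu)$, for each $\eta>0$. Since $\|u_n\|_2\le1$,
\[
\|u_n\|_2^2\le\eta+\max_{i\le k}\Big|\int\phi_iu_n\dd\mu\Big|=\eta+o_P(1).
\]
This gives Assumption \ref{a:stab}. The converse is Theorem \ref{t:main}(b).
\end{proof}

\begin{remark}
Total boundedness holds for finitely many strata, and for equicontinuous or VC classes of scores. It cannot simply be omitted. Let $X$ be uniform on $[0,1]$. Let the seed assign $1/4$ or $3/4$, by independent fair coins, to each of $n^3$ equal cells, and let every $p_t$ be the resulting step function. With probability tending to one, no two units share a cell. The triples are then within $o(1)$ in total variation of those of a fair coin experiment, under $P$ and under each $P_{n,g}$. So $V(1/2)$ is attained, although $\|\bar p_n-1/2\|_1=1/4$.
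\end{remark}

Next we show that conditions (a)--(c) cannot all be dropped. Call an estimator \emph{log-based} if it is a function of the log and the analyst's randomization, the same function for all designs. By a \emph{two-batch design} we mean one with $p_t=1/2$ for $t\le n/2$ and with one common function $p_t$ for all $t>n/2$.

\begin{theorem}\label{t:log}
Under $P_0$, let $X$ be uniform on $[0,1]$ and let $Y^T=Y^C$ be a fair random sign independent of $X$. Suppose that a log-based estimator $\hat\beta$ is efficient at $P_0$ for every two-batch design whose second score is a fixed step function with values in $[1/4,3/4]$. Then there is an adaptive two-batch design, with scores in $[1/4,3/4]$, for which
\[
\sup_{t\le n,\;x}|p_t(x)-1/2|\to0\ \text{surely},\qquad\text{but}\qquad\sqrt n\,|\hat\beta-\beta|\to\infty\ \text{in $P_0$-probability}.
\]
\end{theorem}
\noindent (The proof is in the Appendix.) Robins and Ritov (1997)\cite{RR} showed that a uniformly good estimator may have to use the propensity score, although it is ancillary. Theorems \ref{t:main}(b) and \ref{t:log} give a similar conclusion for the algorithm that chooses the propensity score.

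Finally, the bound $V(p_\infty)$ involves only the average score, so one might hope that overlap is needed only for the average. This is false, even when conditions (b) and (c) both hold.

\begin{theorem}\label{t:floor}
Let $\eps_n\in(0,1/2]$ be any sequence tending to zero. Let $\mathcal P$ consist of the laws under which $X$ is uniform on $[0,1]$, $Y^C=0$, and $Y^T\mid X\sim\mathcal N(f(X),1)$ for a measurable $f$ with $|f|\le1$. There are a two-batch design and a nonrandom sequence $\delta_n\to0$ such that, surely,
\[
\eps_n\le p_t\le1/2,\qquad1/4\le\bar p_n\le1/2,\qquad\|\bar p_n-1/2\|_1\le\delta_n,
\]
and such that no estimator is efficient at every $P\in\mathcal P$. The estimator may depend on the design in any way.
\end{theorem}
\noindent (The proof is in the Appendix.)

\section{The Forecast-Corrected Estimator and Its Properties}

\subsection{The Rationale Behind the Estimator}
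\noindent We set aside the first $m<n$ units as a pilot and write $N=n-m$. From the pilot we compute $f_T$, $f_C$ and a forecast $q$ of $\bar p_n$. For $t>m$ we want $\F_{t-1}$-measurable weights that are usually equal to $1/q$ and $1/(1-q)$, and that satisfy
\begin{equation}\label{e:bal}
\sum_{t=m+1}^np_t(x)\,w_t^T(x)=\sum_{t=m+1}^n(1-p_t(x))\,w_t^C(x)=N
\end{equation}
for every $x$ and every history. This identity makes the drift vanish exactly.

Predictable weights have been used before. Deshpande et al.\ (2018)\cite{DMST} use them to balance a linear model approximately. Hadad et al.\ (2021)\cite{Hadad} build them by stick-breaking, in order to stabilize the total variance. Zhan et al.\ (2021)\cite{Zhan} use covariate-specific weights that are normalized after the experiment. Here we need exact balance at each $x$, at a cost that vanishes with the forecast error.

Fix $x$ and omit it from the notation. Let $S_t=\sum_{s=m+1}^tp_s$ be the cumulative treatment probability, whose forecast final value is $Nq$. We stop using observations once $S_t$ passes $Nq$. We increase their weight once $S_t$ can no longer reach $Nq$. Formally, put
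\begin{equation}\label{e:w}
A_t=\min\big\{Nq,\ \max\{S_t,\ Nq-(n-t)\}\big\},\qquad a_t=A_t-A_{t-1},\qquad w_t^T=\frac{a_t}{p_t\,q}.
\end{equation}
Define $w_t^C$ by the same formulas, with $1-p_s$ and $1-q$ in place of $p_s$ and $q$.

\begin{lemma}\label{l:w}
For any $q,p_{m+1},\dots,p_n\in(0,1)$,
\[
0\le a_t\le1,\qquad\sum_{t=m+1}^na_t=Nq,\qquad\sum_{t=m+1}^n|a_t-p_t|=|S_n-Nq|.
\]
In particular, \eqref{e:bal} holds.
\end{lemma}
\begin{proof}
We have $A_m=0$ and $A_n=Nq$, which gives the sum of the $a_t$. The sequence $G_t=Nq-(n-t)-S_t$ has increments $1-p_t$, with $G_m\le0$ and $G_n=Nq-S_n$.

If $S_n\ge Nq$, then $G_t\le0$ for all $t$. So $A_t-S_t=-(S_t-Nq)_+$, whose increments lie in $[-p_t,0]$. If $S_n<Nq$, then $A_t-S_t=(G_t)_+$, whose increments lie in $[0,1-p_t]$. In both cases $0\le a_t\le1$, and the differences $a_t-p_t$ have a common sign and add up to $Nq-S_n$.
\end{proof}

With the weights \eqref{e:w} in \eqref{e:gamma}, the \emph{forecast-corrected} estimator and its variance estimator are
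\[
\hat\beta(q)=\frac1N\sum_{t=m+1}^n\Gamma_t,\qquad\hat V(q)=\frac1N\sum_{t=m+1}^n\big(\Gamma_t-\hat\beta(q)\big)^2.
\]
The weights of unit $t$ involve the scores only through the values $p_s(X_t)$ with $s\le t$. With $B$ batches, at most $nB$ evaluations are needed.

\subsection{Statistical Properties}
\noindent The following bound holds for every $n$ and does not use stability.

\begin{theorem}\label{t:finite}
Let Assumptions \ref{a:mom} and \ref{a:floor} hold. Let $q$, $f_T$ and $f_C$ be $\F_m$-measurable functions, with $\eps\le q\le1-\eps$ and
\[
\rho:=\E\big[\|f_T-\beta_T\|_2^2+\|f_C-\beta_C\|_2^2\big]<\infty.
\]
Then $\E\hat\beta(q)=\beta$, and
\begin{align*}
\E\Big(\sqrt N(\hat\beta(q)-\beta)-\frac1{\sqrt N}\sum_{t>m}\psi_t(q)\Big)^2
&\le\frac1N\sum_{t>m}\E\big(\Gamma_t-\beta-\psi_t(q)\big)^2\\
&\le\frac{4\rho}{\eps^2}+\frac2{\eps^3}\,\E\int\sigma^2\Big(|\bar p_n-q|+\frac mn\Big)\dd\mu .
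\end{align*}
\end{theorem}
\noindent (The proof is in the Appendix.) Neither the regression error nor the forecast error is multiplied by a power of $n$. This is why consistency is enough.

\subsection{The Pilot Estimates}
\noindent From now on $m=\lfloor\sqrt n\rfloor$. We first thin the pilot. Keep unit $t\le m$ with probability $\eps/p_t(X_t)$ if $D_t=1$, and with probability $\eps/(1-p_t(X_t))$ if $D_t=0$. Give it the label $\Lambda_t=D_t$ if it is kept, and $\Lambda_t=*$ otherwise.

Partition $\mathbb R^K$ into cubes of side $m^{-1/(2K)}$. Let $f_T(x)$ be the average of $\ind\{\Lambda_t=1\}Y_t/\eps$ over all pilot units in the cube containing $x$, and $0$ if there are none. Define $f_C$ in the same way from the label $0$. Any other pilot regression with $\rho\to0$ would serve equally well.

The forecast depends on the case in Theorem \ref{t:main}.

\medskip\noindent\emph{Case (a).} Take $q=m^{-1}\sum_{t\le m}p_t$, and put $\hat\beta_{fc}=\hat\beta(q)$ and $\hat V=\hat V(q)$.

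\medskip\noindent\emph{Case (b).} We run a small copy of the whole experiment inside the pilot, using the replay method of Li et al.\ (2011)\cite{LCLW}. Start the design for horizon $r=\lceil\eps m/2\rceil$ with a fresh seed, and go through the pilot units in order. For unit $t$, draw a proposal $D_t'\in\{0,1\}$ from the copy's current score at $X_t$. If $\Lambda_t=D_t'$, append $(X_t,D_t,Y_t)$ to the copy's history, and otherwise discard the unit. Stop when $r$ units have been appended. Let $q$ be the average of the copy's $r$ score functions, or $q=1/2$ if the pilot runs out first. Put $\hat\beta_{fc}=\hat\beta(q)$ and $\hat V=\hat V(q)$.

\medskip\noindent\emph{Case (c).} Let $q_1,q_2,\dots$ list the functions that take constant rational values in $[\eps,1-\eps]$ on finitely many disjoint dyadic cubes and equal $1/2$ elsewhere. For every $\mu$, they are dense in $L^2(\mu)$ among the functions with values in $[\eps,1-\eps]$. Put $\lambda_n=\min\{\delta_n^{-1/2},n^{1/4}\}$ and
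\[
\omega_j\propto2^{-j}\exp\Big(-\frac{\lambda_n}n\sum_{t=1}^n\big(D_t-q_j(X_t)\big)^2\Big),\qquad\sum_{j=1}^n\omega_j=1 .
\]
Let $\hat\beta_{fc}=\sum_{j\le n}\omega_j\hat\beta(q_j)$ and $\hat V=\sum_{j\le n}\omega_j\hat V(q_j)$. Since $\lambda_n$ grows slowly, the $\omega_j$ hardly react to the noise. This use of exponential weights is borrowed from differential privacy and adaptive data analysis \cite{MT,Dwork}.

\begin{lemma}\label{l:pilot}
Under Assumptions \ref{a:mom} and \ref{a:floor}, $\rho$ is finite and tends to $0$. If Assumption \ref{a:stab} also holds, then $\E\|q-p_\infty\|_1\to0$ in cases (a) and (b).
\end{lemma}
\noindent (The proof is in the Appendix.)

\section{Numerical Illustration}
\noindent Consider two equal batches whose scores converge to constants $p$ and $p'$. Let $\sigma_T^2=\sigma_C^2=1$ and let $\beta(x)$ be constant, so that $V(q)=1/(q(1-q))$ for constant $q$. AIPW has asymptotic variance $(V(p)+V(p'))/2$. The best linear combination of the two batchwise AIPW estimators has the harmonic mean of $V(p)$ and $V(p')$. By Theorem \ref{t:main}(b), our estimator has $V((p+p')/2)$. Table 1 evaluates these formulas. It is not a simulation.

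\begin{center}
\begin{tabular}{|c|c|c|c|}
\hline
$(p,p')$ & AIPW & Best combination & Forecast-corrected\\
\hline
$(0.5,\,0.25)$ & $4.67$ & $4.57$ & $4.27$\\
$(0.5,\,0.1)$ & $7.56$ & $5.88$ & $4.76$\\
$(0.5,\,0.05)$ & $12.53$ & $6.72$ & $5.02$\\
$(0.1,\,0.9)$ & $11.11$ & $11.11$ & $4.00$\\
\hline
\end{tabular}

\medskip
Table 1. Asymptotic variances in a two-batch experiment.
\end{center}

\section{Discussion}
\noindent Under fixed overlap and stability, the variance inflation caused by time and history can be removed completely, with no assumption on the outcome regressions beyond square integrability. What is needed is a little information about the design: that it is horizon-free, or its algorithm, or some rate for its average score. Theorem \ref{t:log} therefore gives a statistical reason to keep the assignment algorithm together with the recorded scores.

Several questions remain. Our pilot estimates were chosen to keep the proofs short, and the constants in Theorem \ref{t:finite} are crude, so performance at moderate $n$ needs study. Theorem \ref{t:floor} shows that vanishing overlap requires further conditions, but it does not say which are the weakest. Without total boundedness, there is also a gap between the weak convergence required by Theorem \ref{t:nec} and the norm convergence assumed in Theorem \ref{t:main}.

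\section{Appendix}
\noindent We use the following fact repeatedly. If $u$ is a random function with $|u|\le1$ and $0\le v\in L^1(\mu)$, then for every $c>0$,
\begin{equation}\label{e:ui}
\E\int v|u|\dd\mu\le c\,\E\|u\|_1+\int v\,\ind\{v>c\}\dd\mu .
\end{equation}
So the left side tends to $0$ whenever $\|u\|_1\to0$ in probability.

\begin{proof}[Proof of Lemma \ref{l:eff}]
For scores $g$ and $g'$, put $\|g\|^2=\E[g_0^2+g_T^2+g_C^2]$ and
\begin{align*}
\gamma_t&=D_tg_T(X_t,Y_t)+(1-D_t)g_C(X_t,Y_t),\qquad\Delta_n(g)=n^{-1/2}\sum_{t\le n}\big(g_0(X_t)+\gamma_t\big),\\
J_n(g,g')&=\int\Big(g_0g_0'+\bar p_n\,\E[g_Tg_T'\mid X=x]+(1-\bar p_n)\,\E[g_Cg_C'\mid X=x]\Big)\dd\mu .
\end{align*}
The $\Delta_n(g)$ are martingale sums with predictable covariance $J_n$. Hence $\E\Delta_n(g)^2\le\|g\|^2$ and $|J_n(g,g')|\le\|g\|\|g'\|$. Define $J_\infty$ by replacing $\bar p_n$ with $p_\infty$, and let
\[
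g^*=\Big(\beta(x)-\beta,\ \frac{y-\beta_T(x)}{p_\infty(x)},\ -\frac{y-\beta_C(x)}{1-p_\infty(x)}\Big),\qquad\kappa(g)=J_\infty(g,g^*).
\]
Then $\Delta_n(g^*)=\Delta_n^*$ and $\kappa(g^*)=V:=V(p_\infty)>0$.

Let $g$ be bounded. Direct calculation gives $\sqrt n(\beta(P_{n,g})-\beta)\to\kappa(g)$. The design cancels from the likelihood ratio of $P_{n,g}$ to $P$ on $\F_n$, which is
\[
L_n(g)=\prod_{t\le n}\Big(1+\frac{g_0(X_t)}{\sqrt n}\Big)\Big(1+\frac{\gamma_t}{\sqrt n}\Big)=\exp\Big(\Delta_n(g)-\tfrac12J_n(g,g)+o_P(1)\Big).
\]
The second equality follows from Taylor's formula and the weak law for bounded martingale differences. Successive conditioning gives $\E L_n(g)^2\le(1+c/n)^{2n}$ for a constant $c$, so $L_n(g)$ is uniformly integrable.

(i) By Assumption \ref{a:stab} and \eqref{e:ui}, $J_n\to J_\infty$ in probability for each pair of scores. The Lindeberg condition holds, because the $t$-th summand of $\sqrt n\Delta_n$ is dominated by a fixed square-integrable function of the $t$-th unit. By the martingale central limit theorem \cite[Corollary 3.1]{HH}, $(\Delta_n^*,\Delta_n(g))$ is asymptotically centered normal with covariance $J_\infty$. Le Cam's third lemma shows that $\sqrt n(\hat\beta-\beta)$ converges to $\mathcal N(\kappa(g),V)$ under $P_{n,g}$, as required.

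(ii) Fix a score $g$. By truncating and recentering, choose sequences of bounded scores that converge in norm to $g$ and to $g^*$. Let $\mathcal G$ be the span of $g$, $g^*$ and these sequences. By tightness, every subsequence has a further subsequence along which $\sqrt n(\hat\beta-\beta)$, $\Delta_n$ and $J_n$ converge jointly in finite-dimensional distributions on $\mathcal G$. Call the limits $Z$, $\Delta$ and $J$, and put $L(u)=\exp(\Delta(u)-J(u,u)/2)$. For bounded $u\in\mathcal G$ and bounded continuous $F$, regularity and uniform integrability give
\begin{equation}\label{e:shift}
\E[F(Z)L(u)]=\int F\dd\mathcal N(\kappa(u),V).
\end{equation}

In particular $\E L(u)=1$, and so $\E L(u)^2=\E[L(2u)e^{J(u,u)}]\le e^{\|u\|^2}$ for bounded $u$. The bounds on $\Delta_n$ and $J_n$ pass to the limit, so $u\mapsto L(u)$ is continuous in probability. Since the bounded elements are dense in $\mathcal G$, \eqref{e:shift} holds for all $u\in\mathcal G$. It is an equality of measures, so it also holds for all measurable $F\ge0$.

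Take $u=hg^*$ with $h\in\mathbb R$. Then \eqref{e:shift} says that $\E[L(hg^*)\mid Z]=\exp(hZ-h^2V/2)$, and the logarithm of this variable has mean $-h^2V/2$. By uniform integrability $\E\Delta(g^*)=0$. Since $\E\bar p_n\to p_\infty$, we also have $\E J(g^*,g^*)=V$. So $\log L(hg^*)$ has mean $-h^2V/2$ as well. Thus the conditional Jensen inequality for the logarithm is an equality, which forces
\[
h\Delta(g^*)-\tfrac12h^2J(g^*,g^*)=hZ-\tfrac12h^2V\quad\text{a.s.}
\]
The cases $h=1$ and $h=2$ give $Z=\Delta(g^*)$ and $J(g^*,g^*)=V$.

It follows that $L(g+hg^*)=L(g)\exp(hZ-h^2V/2)\exp(-hJ(g,g^*))$. Apply \eqref{e:shift} with $u=g+hg^*$ and $F(z)=\exp(-hz+h^2V/2)$. We obtain
\[
\E\big[L(g)\,e^{-hJ(g,g^*)}\big]=e^{-h\kappa(g)}\qquad\text{for all }h\in\mathbb R .
\]
As $L(g)$ is a positive probability density, $J(g,g^*)=\kappa(g)$ almost surely.

The subsequence was arbitrary. Hence \eqref{e:lin} holds, and $J_n(g,g^*)-J_\infty(g,g^*)\to0$ in probability. For
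\[
g=\big(0,\ \phi\,p_\infty\cdot(y-\beta_T),\ \phi\,(1-p_\infty)\cdot(y-\beta_C)\big),
\]
this difference equals $\int\phi\,\sigma^2(\bar p_n-p_\infty)\dd\mu$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:finite}]
For $t>m$ the weights are $\F_{t-1}$-measurable, so
\[
\E[\Gamma_t\mid\F_{t-1}]=\int\Big(f_T-f_C+p_tw_t^T(\beta_T-f_T)-(1-p_t)w_t^C(\beta_C-f_C)\Big)\dd\mu .
\]
By \eqref{e:bal} these conditional means add up to $N\beta$ on every history. This proves unbiasedness.

Put $R_t=\Gamma_t-\beta-\psi_t(q)$. Since $\E[\psi_t(q)\mid\F_{t-1}]=0$,
\[
N(\hat\beta(q)-\beta)=\sum_{t>m}\big(\Gamma_t-\E[\Gamma_t\mid\F_{t-1}]\big)=\sum_{t>m}\psi_t(q)+\sum_{t>m}\big(R_t-\E[R_t\mid\F_{t-1}]\big).
\]
Orthogonality of martingale differences gives the first inequality.

Write $R_t=R_t^T-R_t^C$, where, with all functions evaluated at $X_t$,
\[
R_t^T=(f_T-\beta_T)(1-D_tw_t^T)+D_t\Big(w_t^T-\frac1q\Big)(Y_t^T-\beta_T),
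\]
and $R_t^C$ is the analogous control term. Given $\F_{t-1}$, $X_t$ and $D_t$, the residual $Y_t^T-\beta_T(X_t)$ has mean $0$ and variance $\sigma_T^2(X_t)$. Therefore
\[
\E[(R_t^T)^2\mid\F_{t-1}]\le\int(f_T-\beta_T)^2\Big(1+\frac{a_t^2}{p_tq^2}\Big)\dd\mu+\int\sigma_T^2\,\frac{(a_t-p_t)^2}{p_tq^2}\dd\mu .
\]
By Lemma \ref{l:w},
\[
\frac1N\sum_{t>m}\Big(1+\frac{a_t^2}{p_tq^2}\Big)\le1+\frac1{\eps q}\le\frac2{\eps^2},\qquad
\frac1N\sum_{t>m}\frac{(a_t-p_t)^2}{p_tq^2}\le\frac{|S_n/N-q|}{\eps^3}.
\]
Also $|S_n/N-\bar p_n|\le m/n$. The same bounds hold for the control arm. The second inequality now follows from $R_t^2\le2(R_t^T)^2+2(R_t^C)^2$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{l:pilot}]
Write $W_t=(X_t,Y_t^T,Y_t^C)$. Condition on the seed, on the earlier units together with their assignments and labels, and on $W_t$. Then $\Lambda_t=1$ has probability $p_t\cdot\eps/p_t=\eps$, and $\Lambda_t=0$ also has probability $\eps$. Hence the pairs $(W_t,\Lambda_t)$, $t\le m$, are i.i.d., and $\Lambda_t$ is independent of $W_t$.

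So the pairs $(X_t,\ind\{\Lambda_t=1\}Y_t/\eps)$ are i.i.d., with regression function $\beta_T$ and a square-integrable response. The partitioning estimate on cubes of side $h$, with $h\to0$ and $mh^K\to\infty$, has expected squared $L^2(\mu)$ error tending to $0$ for every such distribution \cite[Theorem 4.2]{GKKW}. The error is finite, because $|f_T|\le\max_{t\le m}|Y_t^T|/\eps$. The same holds for $f_C$.

In case (a), $q$ is the average score of the experiment with horizon $m$. Since $m\to\infty$, Assumption \ref{a:stab} gives the claim.

In case (b), extend $(W_t,\Lambda_t)$ to an infinite i.i.d.\ sequence and run the replay on it. Given the past of the replay, $W_t$ and $D_t'$, the acceptance event $\Lambda_t=D_t'$ has probability $\eps$. So acceptance is independent of all of these. Given the copy's history, the next accepted unit therefore has law $P$, and its treatment is drawn from the copy's current score. On acceptance $D_t=D_t'$, so the appended outcome is the correct potential outcome. The copy thus has exactly the law of the experiment with horizon $r$. It is completed within the pilot unless fewer than $r$ of the first $m$ units are accepted. Hence
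\[
\E\|q-p_\infty\|_1\le\E\|\bar p_r-p_\infty\|_1+\Prob\big(\mathrm{Binomial}(m,\eps)<r\big)\to0,
\]
where $\bar p_r$ refers to the experiment with horizon $r$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:main}]
Put $d(q)=\E\int\sigma^2|q-p_\infty|\dd\mu$. By \eqref{e:ui}, $d(\bar p_n)\to0$. Below, $q$ is any forecast allowed in Theorem \ref{t:finite}. The constants $c$ and the sequences $b_n\to0$ may change from line to line, but they do not depend on $q$.

For $t>m$, the martingale differences $\psi_t(q)-\psi_t(p_\infty)$ have second moment at most $\eps^{-4}d(q)$. The $\psi_t(p_\infty)$ have bounded second moments, and $m/n\to0$. So Theorem \ref{t:finite}, Lemma \ref{l:pilot} and the triangle inequality give
\begin{equation}\label{e:master}
\E\big(\sqrt n(\hat\beta(q)-\beta)-\Delta_n^*\big)^2+\frac1N\sum_{t>m}\E\big(\Gamma_t-\beta-\psi_t(p_\infty)\big)^2\le b_n+c\,d(q).
\end{equation}

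The variables $\psi_t(p_\infty)^2$ are uniformly integrable, and the average of their conditional means tends to $V(p_\infty)$ in $L^1$ by \eqref{e:ui}. The weak law for martingale differences shows that $N^{-1}\sum_{t>m}\psi_t(p_\infty)^2\to V(p_\infty)$ in $L^1$. Now $\hat V(q)=N^{-1}\sum_{t>m}(\Gamma_t-\beta)^2-(\hat\beta(q)-\beta)^2$, and $d(q)\le\int\sigma^2\dd\mu$. So \eqref{e:master} and the Cauchy--Schwarz inequality show that
\[
H(q)=\big|\sqrt n(\hat\beta(q)-\beta)-\Delta_n^*\big|+\big|\hat V(q)-V(p_\infty)\big|
\]
satisfies
\begin{equation}\label{e:H}
\E H(q)\le b_n+c\sqrt{d(q)}.
\end{equation}

\emph{Cases (a) and (b).} Lemma \ref{l:pilot} and \eqref{e:ui} give $d(q)\to0$. So \eqref{e:lin} holds and $\hat V$ is consistent, and Lemma \ref{l:eff}(i) gives efficiency. Unbiasedness is part of Theorem \ref{t:finite}. The variance limit follows from \eqref{e:master} and $\E(\Delta_n^*)^2\to V(p_\infty)$.

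\emph{Case (c).} The conditional means of $q_j(X_t)^2-2D_tq_j(X_t)$ have time average
\[
\|q_j-p_\infty\|_2^2-\|p_\infty\|_2^2-2\int q_j(\bar p_n-p_\infty)\dd\mu .
\]
By the Azuma--Hoeffding inequality and a union bound, uniformly in $j\le n$,
\[
\frac1n\sum_{t\le n}\big(D_t-q_j(X_t)\big)^2=C_n+\|q_j-p_\infty\|_2^2+O_P\big(\delta_n+\sqrt{(\log n)/n}\big),
\]
where $C_n$ does not depend on $j$. Multiplied by $\lambda_n$, the error is $o_P(1)$. Hence $\max_{j\le n}\omega_j/\omega_j^0=1+o_P(1)$, where
\[
\omega_j^0\propto2^{-j}\exp\big(-\lambda_n\|q_j-p_\infty\|_2^2\big),\qquad j\le n,
\]
are nonrandom probability weights.

Given $\eta>0$, choose $i$ with $\|q_i-p_\infty\|_2\le\eta/2$. For $n\ge i$, the indices $j$ with $\|q_j-p_\infty\|_2>\eta$ have total $\omega^0$-weight at most $2^i\exp(-3\lambda_n\eta^2/4)$, which tends to $0$. By \eqref{e:ui} it follows that $\sum_j\omega_j^0\sqrt{d(q_j)}\to0$. Then \eqref{e:H} and Markov's inequality give
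\[
\sum_{j\le n}\omega_jH(q_j)\le\big(1+o_P(1)\big)\sum_{j\le n}\omega_j^0H(q_j)=o_P(1).
\]
This proves \eqref{e:lin} and the consistency of $\hat V$. Lemma \ref{l:eff}(i) completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:log}]
Under $P_0$ we have $\beta=0$ and $\beta_T=\beta_C=0$. Fix an integer $k\ge4$, and divide $[0,1]$ into $k^4$ equal cells. For a function $s$ that is constant on each cell with values $\pm1$, consider the fixed design with second score $1/2+s/k$. Its limit is $p_\infty=(1+s/k)/2$. By Lemma \ref{l:eff}(ii), under this design,
\begin{equation}\label{e:s}
\sqrt n\,\hat\beta=\frac2{1-k^{-2}}\cdot\frac1{\sqrt n}\sum_{t\le n}\Big(2D_t-1-\frac{s(X_t)}k\Big)Y_t+o_P(1).
\end{equation}

Now let $Z_j=n^{-1/2}\sum_{t\le n/2}Y_t\ind\{X_t\in\text{cell }j\}$. Consider the adaptive design that uses $\hat s=-\mathrm{sign}(Z_j)$ on cell $j$, with $\mathrm{sign}(0)=1$. Run all these designs on the same units, the same $\xi_t$ and the same randomization of the analyst. On the event $\hat s=s$, the adaptive design and the fixed design $s$ produce the same log, and hence the same estimate. There are finitely many $s$, so \eqref{e:s} holds under the adaptive design with $\hat s$ in place of $s$. That is,
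\[
\sqrt n\,\hat\beta=\frac2{1-k^{-2}}\Big(\frac1k\sum_j|Z_j|+Q_n\Big)+o_P(1),
\]
where
\[
Q_n=\frac1{\sqrt n}\sum_{t\le n}\Big(2D_t-1-\ind\{t>n/2\}\frac{\hat s(X_t)}k\Big)Y_t
\]
is a martingale sum with $\E Q_n^2\le2$.

As $n\to\infty$, the $Z_j$ converge jointly to independent $\mathcal N(0,1/(2k^4))$ variables. So the limit law of $k^{-1}\sum_j|Z_j|$ has mean $k/\sqrt\pi$ and variance at most $1/(2k^2)$. Since $1/\sqrt\pi>1/2$, Chebyshev's inequality gives numbers $\eta_k\to0$ with
\[
\liminf_{n\to\infty}\Prob\big(\sqrt n\,\hat\beta>k/2\big)>1-\eta_k .
\]
Choose increasing $n_k$ such that this probability exceeds $1-\eta_k$ for all $n\ge n_k$. Use the $k$-th adaptive design for $n_k\le n<n_{k+1}$, and the constant score $1/2$ for $n<n_4$. On the $k$-th range $|p_t-1/2|\le1/k$, so this design has both required properties.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:floor}]
As in Ritov and Bickel (1990)\cite{RB}, we draw a single regression function with independent components at a sparse sequence of scales. At each scale the design finds, among many subgroups, one about which the first batch happens to be uninformative. It then nearly stops treating that subgroup.

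\emph{Step 1: the distributions.} For $k\ge2$ put $v_k=(k-1)/4$. Choose $M_k$ so large that the smallest absolute value among $M_k$ independent $\mathcal N(v_k,v_k)$ variables is below $1$ with probability greater than $1-1/k$. Take sets $B_{kj}\subset[0,1]$, for $k\ge2$ and $j\le M_k$, that are mutually independent under $\mu$ and have $\mu(B_{kj})=1/k$. The functions $\phi_{kj}=k\ind_{B_{kj}}-1$ are independent, with mean $0$ and variance $k-1$.

For an array $b=(b_{kj})$ of signs, let $P_b$ be the law with regression function
\[
f_b=\sum_{k\ge2}n_k^{-1/2}\sum_{j\le M_k}b_{kj}\phi_{kj},
\]
where the even integers $n_2<n_3<\cdots$ are chosen below. Write $e_t=Y_t^T-f_b(X_t)$. At horizon $n=n_k$, define
\[
\ell_j=\frac1{\sqrt n}\sum_{t\le n/2}D_t\,\phi_{kj}(X_t)\Big(e_t+\frac{b_{kj}\phi_{kj}(X_t)}{\sqrt n}\Big),\qquad j\le M_k,
\]
and let $\ell_j'$ be the same sum over $t>n/2$. The law of $(\ell_j)_j$ depends only on $k$, $n$ and $(b_{kj})_j$. As $n\to\infty$, it converges to that of independent $\mathcal N(b_{kj}v_k,v_k)$ variables. We can therefore choose the $n_k$ recursively, so large that $\eps_{n_k}\le1/k$, that
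\begin{equation}\label{e:amb}
\Prob\big(\min\nolimits_j|\ell_j|<1\big)\ge1-1/k\quad\text{for every }b,
\end{equation}
and that, with $\tau_k=\sum_{i\ge k}iM_i/n_i$,
\begin{equation}\label{e:growth}
\sum_kkM_kn_k^{-1/2}\le1,\qquad kM_k\tau_k\to0,\qquad\frac1{n_k}\sum_{i<k}M_in_i\to0 .
\end{equation}
The first condition gives $|f_b|\le1$, so that $P_b\in\mathcal P$. Every $P_b$ has $\beta=0$.

\emph{Step 2: the design.} If $n$ is not one of the $n_k$, use the score $1/2$ throughout. Let $n=n_k$. After the first batch, estimate each $b_{ij}$ with $i<k$ by the sign $\hat b_{ij}$ of $\sum_{t\le n/2}D_tY_t\phi_{ij}(X_t)$. Put
\[
\hat f=\sum_{i<k}n_i^{-1/2}\sum_{j\le M_i}\hat b_{ij}\phi_{ij},\qquad
\hat\ell_j=\frac1{\sqrt n}\sum_{t\le n/2}D_t\,\phi_{kj}(X_t)\big(Y_t-\hat f(X_t)\big).
\]
Let $\hat\jmath$ be the first index that minimizes $|\hat\ell_j|$. In the second batch use the score $1/k$ on $B_{k\hat\jmath}$ and $1/2$ elsewhere. This design does not depend on $b$. It satisfies the bounds in the theorem, since $\|\bar p_n-1/2\|_1\le1/(4k)$.

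\emph{Step 3: the selected sign remains uncertain.} Each summand defining $\hat b_{ij}$ has mean $b_{ij}(i-1)/(2\sqrt{n_i})$ and second moment at most $i-1$. By Chebyshev's inequality, $\Prob(\hat b_{ij}\ne b_{ij})\le8n_i/n_k$. By \eqref{e:growth}, all these signs are correct with probability tending to one. On that event
\[
\hat\ell_j-\ell_j=\frac1{\sqrt n}\sum_{t\le n/2}D_t\,\phi_{kj}(X_t)f^{(j)}(X_t),
\]
where $f^{(j)}$ collects the terms of $f_b$ at scales $i\ge k$, except the term $(k,j)$. Since $\phi_{kj}$ and $f^{(j)}$ are independent, the sum on the right has mean $0$ and variance at most $k\tau_k$. By \eqref{e:growth}, $\max_j|\hat\ell_j-\ell_j|\le1$ with probability tending to one. Together with \eqref{e:amb}, this gives $\Prob(|\ell_{\hat\jmath}|\le3)\to1$, uniformly in $b$.

Given the first batch, each later $D_t\phi_{k\hat\jmath}(X_t)^2$ has mean at most $(k-1)^2/k^2+1/2\le3/2$. Hence $\E|\ell_{\hat\jmath}'|\le\sqrt{3/4}+3/4<2$.

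Now draw $b$ with i.i.d.\ fair signs. Given $\F_n$ and all the other signs, the log odds of $b_{kj}=1$ are $2(\ell_j+\ell_j')$, because the design cancels from the Gaussian likelihood. Obtain $b'$ from $b$ by redrawing the sign $(k,\hat\jmath)$ from this conditional law. Since $\hat\jmath$ is $\F_n$-measurable, $b'$ and $b$ have the same conditional law given $\F_n$. Moreover $\ell_{\hat\jmath}+\ell_{\hat\jmath}'=O_P(1)$, so
\begin{equation}\label{e:flip}
\liminf_{k\to\infty}\Prob(b'\ne b)\ge\liminf_{k\to\infty}\E\,\frac1{1+\exp(2|\ell_{\hat\jmath}+\ell_{\hat\jmath}'|)}>0 .
\end{equation}

\emph{Step 4: the contradiction.} Suppose that $\hat\beta$ is efficient at every $P_b$. By Lemma \ref{l:eff}(ii) with $p_\infty=1/2$,
\[
\sqrt n\,\hat\beta-\frac1{\sqrt n}\sum_{t\le n}\Big(2D_tY_t+(1-2D_t)f_b(X_t)\Big)\to0
\]
in $P_b$-probability, for each $b$. By dominated convergence this also holds when $b$ is random. Along $n=n_k$ it then holds with $b'$ in place of $b$, because the joint law is unchanged. Subtracting the two statements gives
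\begin{equation}\label{e:contra}
\ind\{b'\ne b\}\cdot\frac1n\sum_{t\le n}(1-2D_t)\,\phi_{k\hat\jmath}(X_t)\to0\quad\text{in probability.}
\end{equation}
For each fixed $j$, the first-batch part of this average has mean $0$ and variance at most $k/n_k$. Since $kM_k/n_k\to0$, it tends to $0$ uniformly in $j\le M_k$. Given the first batch, the remaining summands are i.i.d., with mean $(1-2/k)(1-1/k)$ and variance at most $k$. So the whole average tends to $1/2$ in probability. Then \eqref{e:contra} contradicts \eqref{e:flip}.
\end{proof}

\end{document}
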